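# A Counting Proof that Multi-Edge Sampling with Fixed Sample Sizes Is Differentially Private

Claude

*Autonomous unpublished manuscript*

***Abstract*—The length-$k$ substrings of a string and their frequencies are useful for data mining, but they may be confidential. Chen et al. (ICDM 2021) proposed to protect them with the Multi-Edge Sampling (MES) mechanism, which draws a prescribed number of occurrences of each substring. Their main theorem states that MES is $(\epsilon,\delta)$-differentially private when these sample sizes obey two constraints, and its proof uses the same sample sizes on neighboring inputs. Under this hypothesis, we prove the theorem with one counting inequality and obtain the stronger guarantee $(0,\min(\delta,1-\mathrm{e}^{-\epsilon}))$. We also show that, for $\delta<1$, the hypothesis is necessary whenever the sample sizes are chosen deterministically. In particular, the theorem is false if it is read as covering sample sizes that are optimized on the private string. Last, we show that a random shift before rounding gives input-dependent sample sizes that are private, provided that only multiplicities are released.**

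***Index Terms*—differential privacy, string sanitization, de Bruijn graphs, sampling**

## I. Introduction

Many analyses of a genome or a text need only the frequencies of its length-$k$ substrings. These frequencies can, however, expose a disease marker or a confidential phrase. Chen, Dong, Fan, Loukides, Pissis, and Stougie [5] therefore studied how to release them under Differential Privacy (DP). Their MES mechanism views the $m_i$ occurrences of the $i$-th substring as parallel edges of a de Bruijn graph and samples from these edges $x_i$ times. Their main theorem [5, Theorem 1] states that MES is $(\epsilon,\delta)$-DP when the sequence $X$ of sample sizes $x_i$ obeys two constraints. We call such an $X$ *admissible*.

**Our Privacy Setting.** The statement in [5] does not say whether $X$ may change with the input. Its proof takes one $X$, admissible for one of two neighboring inputs, and uses it on both. The proof also treats occurrences as distinguishable and draws as independent. We adopt exactly this setting, for all $\epsilon>0$ and $\delta\in[0,1]$. The algorithms of [5], on the other hand, compute $X$ from the private input. We do not prove the theorem for that use, because it is false there.

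**Our Contributions.**

1. We give a short, self-contained proof of the theorem for fixed $X$. If only the multiplicities are released, the output does not depend on the input at all. If the sampled occurrences are released too, the two samples are uniform on two nested sets, and it suffices to compare their sizes. The proof uses no likelihood ratios, conditioning, or couplings. It gives $(0,\rho)$-DP for $\rho=\min(\delta,1-\mathrm{e}^{-\epsilon})$, and it shows that one of the two constraints is not needed for $(\epsilon,\delta)$-DP. See Section V.

2. We show that, for $\delta<1$, MES with a deterministic choice of admissible $X$ is $(\epsilon,\delta)$-DP if and only if neighboring inputs receive the same $X$. Our proof thus covers every deterministic choice for which the claim is true. The exact algorithm and the MSH heuristic of [5] violate this condition. See Section VI.

3. We give a randomized choice of $X$ that is always admissible, is within 2 of $\rho m_i$ in each coordinate, and makes the released multiplicities $(0,\rho)$-DP. See Section VII.

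The proof in Section V does not rely on the later sections.

## II. Teaser: Two Pairs of Strings

The first example contains the idea of the proof. The second shows why $X$ is kept fixed.

**Example 1.** The substring $\mathtt{aa}$ has three occurrences $e_1,e_2,e_3$ in $\mathtt{aaaa}$ and two occurrences $e_1,e_2$ in $\mathtt{aaa}$. Two draws from the first string give one of 9 equally likely pairs. Two draws from the second give one of 4 of *the same* pairs. An event of probability $p$ on the second string thus has probability at least $\frac49p\ge p-\frac59$ on the first. This also holds for the complementary event, so the two probabilities differ by at most $\frac59$.

**Example 2.** Let $k=2$ and $\epsilon=\delta=0.01$, and choose each $x_i$ as large as the constraints allow. Then $\mathtt{bb}$ is always released on input $\mathtt{a}^{102}\mathtt{b}^{102}$ and never on input $\mathtt{a}^{102}\mathtt{b}^{101}$ (see Corollary 3). One look at the output distinguishes the two strings.

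## III. Background and Related Work

**Strings and de Bruijn Graphs.** Fix a string $S$ and an integer $k>1$. The nodes of the order-$k$ *de Bruijn graph* $G=(V,E)$ of $S$ are the distinct length-$(k-1)$ substrings of $S$. Every occurrence of a length-$k$ substring contributes one edge, directed from its length-$(k-1)$ prefix to its length-$(k-1)$ suffix. As in [5], $V$ is public, so we identify the input with $E$.

Let $w_1,\ldots,w_n$ be all length-$k$ strings whose length-$(k-1)$ prefix and suffix lie in $V$. Let $E_i\subseteq E$ be the set of occurrences of $w_i$, and let $m_i=|E_i|$ be its *multiplicity*. We allow $m_i=0$, so that all inputs over $V$ share the same indices. Two inputs over $V$ are *neighboring* if one consists of the edges of the other and one more edge.

**Differential Privacy (DP).** A mechanism $f$ is $(\epsilon,\delta)$-DP [6] if

$$\Pr[f(E)\in R]\le \mathrm{e}^{\epsilon}\Pr[f(E')\in R]+\delta$$

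for every ordered pair $E,E'$ of neighboring inputs and every set $R$ of outputs. Thus $(0,\rho)$-DP says that the two probabilities differ by at most $\rho$. It implies $(\epsilon,\delta)$-DP for all $\epsilon\ge0$ and $\delta\ge\rho$.

**DP in String Data.** Recent work gives private algorithms for substring counting [2] and frequent substring mining [8]. It protects one string in a collection, whereas MES is meant to protect one occurrence in a single string.

**DP via Sampling.** MES descends from the search log mechanism of Hong et al. [9]. They already warned that privacy of the sampling step does not imply privacy of the step that computes the sample sizes, and they proposed adding Laplace noise to the latter [9, Section 4.2]. Bun et al. [3] showed that data-dependent sample sizes can degrade privacy in stratified sampling, and they proposed randomized rounding as a remedy. Sections VI and VII apply these ideas to MES. The rule in Section VII is a rescaled and rounded form of the uniform noise mechanism analyzed by Geng and Viswanath [7]. Its noise is one-sided, as in [4], and it suppresses small counts, as in [10].

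## IV. Existing Proofs & Their Ingredients

**Likelihood Ratios.** The proof in [5] follows the pattern of [9]. It splits the outputs according to whether they contain the extra edge. It bounds the probability of the first class by $\delta$, and it computes a likelihood ratio on the second class and bounds it by $\mathrm{e}^\epsilon$. It then splits an arbitrary event along the two classes and combines the estimates. The two orders of the neighboring inputs need separate arguments.

**Couplings.** Balle et al. [1] analyze subsampling in general through divergences and couplings. Their bounds for $x$ draws with replacement from $m$ records involve the total variation distance $1-(1-1/m)^x$ between neighboring samples, from which the fixed-$X$ theorem also follows. The underlying principle is folklore: condition on the extra record not being drawn, or couple the two runs so that they agree in that case.

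Our proof is a counting form of this principle, and we claim no novelty for the principle or for the value of the distance. Counting spares us from identifying a conditional distribution or from constructing a coupling and checking its marginals. A single inequality, valid for all events, handles both orders of the inputs.

## V. MES Mechanism and Its Privacy

**MES Mechanism.** Let $\epsilon\in(0,\infty)$ and $\delta\in[0,1]$. A sequence $X=(x_1,\ldots,x_n)$ of nonnegative integers is *admissible* for $E$ if $x_i=0$ whenever $m_i\le1$ and, whenever $m_i\ge2$,

$$\left(\frac{m_i}{m_i-1}\right)^{x_i}\le \mathrm{e}^{\epsilon}, \tag{1}$$

$$1-\left(\frac{m_i-1}{m_i}\right)^{x_i}\le\delta. \tag{2}$$

These are the constraints of [5]. With $\rho=\min(\delta,1-\mathrm{e}^{-\epsilon})<1$, Eqs. 1 and 2 together read

$$(1-1/m_i)^{x_i}\ge 1-\rho. \tag{3}$$

The left side is nondecreasing in $m_i$ and equals 1 when $x_i=0$ (we set $0^0=1$). Hence adding an edge to the input preserves admissibility.

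For each $i$, the mechanism $\mathrm{MES}_X$ makes $x_i$ uniform draws from $E_i$, with all draws independent. We distinguish two outputs:

- The *sample* is the list of all drawn occurrences. The proof in [5] lets the observer see which occurrences were drawn.
- The *graph* $\widehat G$ records only how many draws spell each $w_i$. This is what [5] publishes for mining.

For the graph, privacy takes one sentence: **the multiplicities of $\widehat G$ are $X$, whatever the input and the draws.** The following proof covers the sample as well.

**Theorem 1.** *Let $E,E'$ be neighboring inputs, and let $X$ be one sequence, admissible for at least one of them. Let $\mathrm{MES}_X$ output the sample or any fixed function of it. Then, for every set $R$ of outputs,*

$$\bigl|\Pr[\mathrm{MES}_X(E)\in R]-\Pr[\mathrm{MES}_X(E')\in R]\bigr|\le\rho\le\delta.$$

*In particular, $\mathrm{MES}_X$ is $(\epsilon,\delta)$-DP on the inputs for which $X$ is admissible.*

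*Proof.* Name the inputs so that $E=E'\cup\{e\}$ with $e\in E_j$; then $X$ is admissible for $E$. Call the two probabilities $p$ and $p'$. The sample is uniform on $\Omega=\prod_i E_i^{x_i}$ for input $E$, and uniform on its subset $\Omega'=\prod_i (E'_i)^{x_i}$ for input $E'$. Only the $j$-th factors can differ, so $|\Omega'|/|\Omega|=(1-1/m_j)^{x_j}\ge1-\rho$ by Eq. 3. If $A\subseteq\Omega$ is the set of samples whose output lies in $R$, then

$$p=\frac{|A|}{|\Omega|}\ \ge\ (1-\rho)\,\frac{|A\cap\Omega'|}{|\Omega'|}=(1-\rho)\,p'\ \ge\ p'-\rho. \tag{4}$$

Applied to the complement of $R$, Eq. 4 gives $p\le p'+\rho$. □

**The Role of the Constraints.** Eq. 4 also contains the multiplicative bound $p'\le\mathrm{e}^{\epsilon}p$ derived in [5], since $1-\rho\ge\mathrm{e}^{-\epsilon}$. That bound is not needed for DP: if Eq. 1 is dropped, the proof goes through with $\delta$ in place of $\rho$. In contrast, Eq. 2 cannot be weakened when the sample is released. The event "$e$ is drawn" has probability $1-(1-1/m_j)^{x_j}$ on $E$ and probability 0 on $E'$, so the DP inequality for this event is exactly Eq. 2.

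**The Role of Independence.** For the sample, it matters that the draws are made with replacement, as they are in the proof in [5]. In Example 1, two draws from $\mathtt{aaaa}$ are admissible for $\epsilon=1$ and $\delta=\frac59$. Without replacement, they would reveal $e_3$ with probability $\frac23>\delta$.

## VI. Deterministic Choices of Sample Sizes

We now let $X$ depend on the input and show that the hypothesis of Theorem 1 is necessary. We exclude $\delta=1$, for which every mechanism is $(\epsilon,\delta)$-DP.

**Theorem 2.** *Let $\delta<1$, and let a deterministic rule assign an admissible $X(E)$ to each input $E$ in its domain. The mechanism $E\mapsto\mathrm{MES}_{X(E)}(E)$, releasing either the sample or the graph, is $(\epsilon,\delta)$-DP if and only if $X(E)=X(E')$ for all neighboring $E,E'$ in the domain.*

*Proof.* Sufficiency is Theorem 1. If $X(E)\ne X(E')$, then the event "the output has multiplicities $X(E)$" has probability 1 on $E$ and 0 on $E'$. DP would then require $1\le\delta$. □

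Chen et al. choose $X$ by solving their PSM problem. It asks for a nonzero admissible $X$ minimizing

$$\sum_i\left|\frac{m_i}{\sum_l m_l}-\frac{x_i}{\sum_l x_l}\right|,$$

where all sums range over the substrings of multiplicity at least 2. Their EXACT-DP algorithm returns an optimal solution. Their MSH heuristic instead takes each $x_i$ as large as admissibility allows.

**Corollary 3.** *Let $k=2$ and $\epsilon=\delta=0.01$. If $X$ is computed from the input by solving PSM exactly, or by MSH, then the resulting mechanism is not $(\epsilon',\delta')$-DP for any finite $\epsilon'$ and any $\delta'<1$.*

*Proof.* Since $1-\mathrm{e}^{-0.01}<0.01$, Eq. 1 implies Eq. 2. For $m_i\ge2$, admissibility thus means $x_i\le 0.01/\ln\frac{m_i}{m_i-1}$. As $\frac1m<\ln\frac m{m-1}<\frac1{m-1}$, this bound lies strictly between $(m_i-1)/100$ and $m_i/100$. The largest admissible $x_i$ is therefore 1 for $m_i=101$ and 0 for $m_i=100$.

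The strings $S=\mathtt{a}^{102}\mathtt{b}^{102}$ and $S'=\mathtt{a}^{102}\mathtt{b}^{101}$ both have $V=\{\mathtt a,\mathtt b\}$. The multiplicities of $(\mathtt{aa},\mathtt{ab},\mathtt{ba},\mathtt{bb})$ are $(101,1,0,101)$ and $(101,1,0,100)$, so the inputs are neighboring.

On $S$, MSH returns $(1,0,0,1)$. This is also the unique PSM optimum, being the only nonzero admissible sequence of cost 0. On $S'$, both methods return $(1,0,0,0)$, the only nonzero admissible sequence. Hence $\mathtt{bb}$ is released with probability 1 on $S$ and with probability 0 on $S'$. □

## VII. A Randomized Choice of Sample Sizes

By Theorem 2, sample sizes that vary between neighboring inputs must be random. One random shift per substring is enough. Let $U_1,\ldots,U_n$ be secret, independent, and uniform on $[0,1)$, and set

$$x_i=\max\bigl(0,\lfloor\rho m_i-U_i\rfloor\bigr). \tag{5}$$

**Theorem 4.** *The sequence $X$ of Eq. 5 is always admissible and satisfies $\rho m_i-2<x_i\le\rho m_i$ for all $i$. Computing $X$ in this way and releasing only the graph $\widehat G$ is $(0,\rho)$-DP, and hence $(\epsilon,\delta)$-DP.*

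*Proof.* The bounds on $x_i$ follow from $0\le U_i<1$. If $m_i\le1$, then $x_i\le\rho<1$, so $x_i=0$. Otherwise, Bernoulli's inequality gives $(1-1/m_i)^{x_i}\ge1-x_i/m_i\ge1-\rho$, which is Eq. 3.

For privacy, let $E=E'\cup\{e\}$ with $e\in E_j$, and use the same shifts on both inputs. Only $x_j$ can differ. It does so only if $\lfloor y\rfloor\ne\lfloor y-\rho\rfloor$ for $y=\rho m_j-U_j$, that is, only if the fractional part of $y$ is less than $\rho$. This fractional part is uniform on $[0,1)$. The two graphs thus coincide with probability at least $1-\rho$, so the probabilities of any event differ by at most $\rho$. □

Substrings with $m_i=0$ always receive $x_i=0$ and need not be enumerated. The rule thus keeps two features that motivated MES: it processes only substrings that occur in $S$, and it never releases one that does not. We make no claim that it is optimal for PSM.
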